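\documentclass[10pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Kem}{Kem}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\up}{up}
\DeclareMathOperator{\down}{down}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\TV}{TV}
\newcommand{\lo}{\mathit{lo}}
\newcommand{\hi}{\mathit{hi}}
\newcommand{\mypara}[1]{\smallskip\noindent\textbf{#1.}\quad}

\title{The Price of Hierarchy in Democratic Budgeting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

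\begin{abstract}
Large budgets are assembled from below: each department ranks its own items, and higher levels only merge the lists they receive. We ask how much of the voters' will is lost this way, for ranked votes over items of equal cost. The answer is governed by the Strahler number $s$ of the organization chart, which is at most its depth and at most the binary logarithm of the number of items.

We give a deterministic polynomial-time hierarchical algorithm that is Condorcet-consistent and, at every budget limit, minimizes the average distance to the voters' ideal budgets up to a factor $O(s)$. Conversely, with enough voters (order $s^4$ suffice), every deterministic hierarchical rule loses a factor $\Omega(\sqrt{s})$. Thus a family of organizations admits a deterministic constant-factor guarantee exactly when its Strahler numbers are bounded. Both bounds hold for the Kemeny score as well. In particular, a $41$-approximate Kemeny ranking can be maintained deterministically as candidates arrive, without ever reversing two earlier candidates.
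\end{abstract}

\section{Introduction}

No parliament orders all the items of a state budget in one sitting. Schools and hospitals draw up their priorities, ministries combine them, and the government decides how far down each ministry's list the money goes. Every list is fixed before its authors know what it will compete with. It is not obvious that such a process can end near the budget the voters want, even when they largely agree.

Shapiro and Talmon~\cite{ST} brought this question to participatory budgeting. Their Condorcet-consistent algorithm first ranks the items and only then consults the budget limit, so each section of an organization can rank its own items and leave the allocation to the level above. They show by example that this may change the outcome. Three questions remain:
(1) Can a hierarchical process be Condorcet-consistent?
(2) When there is no Condorcet winner, can it stay close to the best budget?
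(3) If some loss is inevitable, what feature of the organization causes it?

Here we answer these questions for ranked votes over $m$ items of unit cost. We call a deterministic rule \emph{hierarchical} if the order it gives to the items of a section depends only on the votes restricted to that section. The \emph{price} of a hierarchy is the best approximation ratio that such rules can guarantee, at all budget limits, for the average distance to the voters' ideal budgets. We prove that the price of a hierarchy with Strahler number $s$ lies between
\[
\Omega(\sqrt{s}) \qquad\text{and}\qquad 1+20s .
\]
So the price depends on repeated balanced branching: a chain of mergers of any length has constant price, while a complete binary hierarchy has price $\Omega(\sqrt{\log m})$. No hierarchy has price above $O(\log m)$. We do not close the quadratic gap between the bounds.

The upper bound is attained by an efficient Condorcet-consistent algorithm that uses only majority comparisons between items. The lower bound is an impossibility theorem in the style of Arrow's. It assumes independence only for the sections, no other axiom, and no bound on computation; order $s^4$ voters suffice. We present the algorithm first, then the lower bound, and then extend the algorithm to integer costs and partial orders, in pseudo-polynomial time.

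\subsection{Related Work}

The hierarchical process is taken from~\cite{ST}. One difference is that their consolidation stage looks only at how many items a voter wants from each section, while we let it see which items. Jain et al.~\cite{JSTZ} and Goyal et al.~\cite{GSG} study nested groups of projects with funding constraints; there, one central algorithm sees all the votes. Our distance objective is that of knapsack voting and budget aggregation~\cite{GKSA,FPPV}. Our measure of majority dissent is a quantitative form of Gehrlein's stability~\cite{Gehrlein}. The term ``price of hierarchy'' is borrowed from clustering~\cite{AR}.

Without a hierarchy, the Kemeny ranking has constant-factor approximations~\cite{DKNS,CFR,ACN} and an approximation scheme~\cite{KS}, and median ranks approximate the best top-$\ell$ list~\cite{FKMSV}. Insertion and merging have been studied as ranking heuristics~\cite{DKNS,SvZ,BH}. Closest to our insertion procedure is the rule of Li et al.~\cite{LMM}, who aggregate the voters' insertion positions and prove recovery under Mallows noise; they note that the insertion rule of~\cite{DKNS} has no constant guarantee. Copying a random voter respects every hierarchy and is a well-known $2$-approximation in expectation (see~\cite{ACN}). We know of no earlier deterministic constant guarantee for irrevocable insertion, and of no unbounded lower bound covering all deterministic merging rules.

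Arrow~\cite{Arrow} requires independence for every set of alternatives, whereas we require it for a laminar family. The parity argument in our lower bound was suggested by the topological obstruction to aggregating points on a circle~\cite{Chichilnisky}.

\section{Preliminaries}

For a ranking $\sigma$, the \emph{prefix} $\sigma[\ell]$ is the set of its first $\ell$ items. We write $\sd$ for symmetric difference. If $Q$ is a prefix of $\sigma$ and $B$ is a set of $\ell$ items, then $\bigl||Q|-\ell\bigr|\le|B\sd Q|$, and hence
\begin{equation}\label{eq:resize}
|B\sd\sigma[\ell]|\le 2\,|B\sd Q| .
\end{equation}
The Kendall distance $K(\sigma,\pi)$ counts the pairs that two rankings order differently. The inequality of Diaconis and Graham~\cite{DG}, with Spearman's footrule written in terms of prefixes, states that
\begin{equation}\label{eq:DG}
K(\sigma,\pi)\le\sum_\ell|\sigma[\ell]\sd\pi[\ell]|\le 2K(\sigma,\pi).
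\end{equation}

\begin{definition}[Hierarchy, Strahler number]
A \emph{hierarchy} $T$ is a rooted tree whose leaves are the items and whose other nodes have at least two children. A node is identified with the set of items below it and is called a \emph{section}. The \emph{Strahler number}~\cite{Strahler} of a leaf is $0$. If the largest number among the children of a section is $r$, then the section has number $r$ when just one child attains $r$, and $r+1$ otherwise. The Strahler number $s$ of $T$ is that of its root.
\end{definition}

Note that $s$ is at most the depth of $T$ and that $T$ has at least $2^s$ leaves.

We use four standard facts from probability (see~\cite{BLM}). Entropies are in nats, and $\TV$ denotes total variation distance.
\begin{itemize}
\item \emph{Hoeffding.} If $Y$ has mean $0$ and lies in an interval of length $\Lambda$, then $\E e^{tY}\le e^{t^2\Lambda^2/8}$.
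\item \emph{Pinsker.} If $J$ is a fair bit and $Y$ is drawn from $\nu_J$, then the mutual information of $J$ and $Y$ is at least $\TV(\nu_0,\nu_1)^2/2$.
\item \emph{Paley--Zygmund.} If $Y\ge0$, then $\Pr[Y\ge\E Y/2]\ge(\E Y)^2/(4\E Y^2)$.
\item \emph{Concentration.} If $A\subseteq\{0,1\}^n$ has density $\alpha>0$, then at most a fraction $e^{-\delta^2n}/\alpha$ of all points is at Hamming distance more than $\delta n$ from $A$. (This follows from the bounded differences inequality for the distance to $A$.)
\end{itemize}

\section{The Basic Model}

There is a set $\mathcal P$ of $m$ items of unit cost, and a hierarchy $T$ over it. A \emph{profile} consists of $n$ rankings $v_1,\dots,v_n$ of $\mathcal P$. A \emph{budget} for the limit $\ell$ is a set of $\ell$ items, and $v_i[\ell]$ is the \emph{ideal budget} of voter $i$. A \emph{rule} is a function from profiles to rankings $\sigma$; at limit $\ell$ it funds $\sigma[\ell]$. Rules are thus deterministic, but need not treat voters or items symmetrically.

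\begin{definition}[Hierarchical rule]
A rule is \emph{hierarchical} if, for every section $X$, the restriction $\sigma_X$ of its output to $X$ depends only on the restriction of the votes to $X$.
\end{definition}

Equivalently, each section sees the votes on its own items and interleaves the rankings of its children.

\begin{definition}[Distance, price]
The \emph{distance} of a budget $B$ of size $\ell$ and the \emph{Kemeny score} of a ranking $\sigma$ are
\[
\dist(B)=\frac1n\sum_i|B\sd v_i[\ell]|,\qquad \Kem(\sigma)=\frac1n\sum_iK(\sigma,v_i).
\]
The \emph{price} of $T$ is the least $C$ such that, for every $n$, some hierarchical rule satisfies $\dist(\sigma[\ell])\le C\dist(B)$ for all profiles, all limits $\ell$, and all budgets $B$ of size $\ell$.
\end{definition}

\subsection{Nearly Condorcet-winning Budgets}

An item $x$ \emph{beats} an item $y$ if more than half of the voters rank $x$ above $y$.

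\begin{definition}[Dissent]
A pair $(x,y)$ with $x\in B$ and $y\notin B$ is a \emph{contested swap} of $B$ if $x$ does not beat $y$. The \emph{dissent} $\kappa(B)$ is the largest number of pairwise disjoint contested swaps of $B$.
\end{definition}

In~\cite{ST}, a voter prefers $B$ to $B'$ if she ranks all of $B\setminus B'$ above all of $B'\setminus B$, and $B$ is \emph{Condorcet-winning} if a strict majority prefers it to each other feasible set. Comparing $B$ with its single swaps shows that a Condorcet-winning budget has dissent $0$. So a rule that funds a budget of dissent $0$ whenever there is one is Condorcet-consistent.

\begin{example}[From~\cite{ST}]
Take the sections $\{a_1,a_2\}$ and $\{b\}$, the limit $2$, and the votes $a_1\succ a_2\succ b$, \ $a_1\succ b\succ a_2$, and $a_2\succ b\succ a_1$. The budget $\{a_1,a_2\}$ has dissent $0$. Yet two voters want one item from each section, so the consolidation stage of~\cite{ST} funds $\{a_1,b\}$, which has dissent $1$.
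\end{example}

\begin{lemma}[Properties of dissent]\label{lem:dissent}
Let $B$ and $B'$ be budgets of the same size.
\begin{enumerate}
\item $\kappa(B)$ is the least size of a set $Z$ such that every item of $B\setminus Z$ beats every item outside $B\cup Z$.
\item $\kappa(B)\le2\dist(B)$.
\item $\frac12|B\sd B'|-\kappa(B)\le\kappa(B')\le\kappa(B)+|B\sd B'|$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim is K\H{o}nig's theorem for the bipartite graph of contested swaps. For the second, if $(x,y)$ is contested then at least half of the voters rank $y$ above $x$, and each of their ideal budgets differs from $B$ on $x$ or on $y$. For the third, pair the items of $B\setminus B'$ with those of $B'\setminus B$. Each pair is contested for $B$ or for $B'$, which gives the left inequality. Adding $B\sd B'$ to $Z$ gives the right one.
\end{proof}

\subsection{An Efficient Hierarchical Budgeting Algorithm}

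Our algorithm, HBA, is given as Algorithm~\ref{alg:hba}. It has two procedures.

The \textbf{Insertion procedure} builds a list one item at a time and never reorders it. A list of $t$ items has \emph{gaps} $0,\dots,t$, where gap $p$ has $p$ items above it. Every waiting item keeps a \emph{marker} at a gap, and is inserted there when its turn comes. When $x$ is inserted at gap $q$, the marker $p$ of a waiting item $y$ moves to the following gap of the new list:
\[
\up_q(p)=p-\mathbf 1[p>q]\ \ \text{if $y$ beats $x$},\qquad
\down_q(p)=p+1+\mathbf 1[p<q]\ \ \text{otherwise}.
\]
In words, a marker at gap $q$ takes the side of $x$ that the comparison dictates. A marker on the correct side of $x$ stays put. A marker on the wrong side jumps over \emph{two} items in the direction of $x$. This overcorrection is what keeps errors from accumulating.

The \textbf{Consolidation procedure} uses the resulting list as a draft, which decides only what positions each child receives. In every non-leaf section $X$, fix a child of largest Strahler number and call it \emph{heavy}. The other children are \emph{light}, and their numbers are strictly smaller than that of $X$. The \emph{arrival order} $\alpha_X$ is the arrival order of the heavy child, followed by the other items of $X$ in a fixed order; for a leaf it is the single item. These choices do not depend on the votes.

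\begin{algorithm}[t]
\caption{Hierarchical budgeting (HBA)}\label{alg:hba}
\begin{algorithmic}[1]
\Procedure{Insertion}{$x_1,\dots,x_r$}
\State $\lambda\gets$ the empty list; $p_j\gets0$ for $j=1,\dots,r$
\For{$t=1,\dots,r$}
  \State $q\gets p_t$; insert $x_t$ at gap $q$ of $\lambda$
  \For{$j=t+1,\dots,r$}
    \State $p_j\gets\up_q(p_j)$ if $x_j$ beats $x_t$, and $p_j\gets\down_q(p_j)$ otherwise
  \EndFor
\EndFor
\State \textbf{return} $\lambda$
\EndProcedure
\Statex
\Procedure{Consolidation}{$X$}
\State \textbf{if} $X$ is a leaf \textbf{then return} $\alpha_X$
\State $\lambda_X\gets\textsc{Insertion}(\alpha_X)$; $\sigma_X\gets\lambda_X$
\For{each child $Y$ of $X$}
  \State refill the positions of $Y$ in $\sigma_X$ in the order $\textsc{Consolidation}(Y)$
\EndFor
\State \textbf{return} $\sigma_X$
\EndProcedure
\Statex
\State \textbf{output} $\textsc{Consolidation}(\mathcal P)$
\end{algorithmic}
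\end{algorithm}

The ranking $\sigma_X$ extends the rankings of the children of $X$ and uses only comparisons inside $X$. Thus HBA is hierarchical. It runs in time $O(nm^2+m^3)$.

\subsection{HBA is Nearly Optimal}

For $B\subseteq X$, let $\kappa_X(B)$ be the dissent of $B$ when only the items of $X$ are present.

\begin{lemma}[Insertion is robust]\label{lem:insertion}
Let $\lambda$ be the output of the Insertion procedure on a set $X$, in any arrival order. Then $|B\sd\lambda[\ell]|\le10\,\kappa_X(B)$ for every $B\subseteq X$ of size $\ell$.
\end{lemma}

\begin{proof}
Take $Z$ as in Lemma~\ref{lem:dissent}, with $|Z|=\kappa_X(B)$. Call the items of $B\setminus Z$ \emph{strong} and those of $X\setminus(B\cup Z)$ \emph{weak}. Every strong item beats every weak item.

We maintain two gaps $\lo\le\hi$, initially $0$, such that all waiting weak items have markers at least $\lo$ and all waiting strong items have markers at most $\hi$. The items above gap $\lo$ form the \emph{head}, and those below gap $\hi$ form the \emph{tail}. Let $e$ be the number of weak items in the head plus the number of strong items in the tail. We follow the potential $e+2(\hi-\lo)$ when an item $x$ is inserted at gap $q$. The updates below preserve the bounds on the markers, because $\up_q$ and $\down_q$ are nondecreasing and $\up_q\le\down_q$.

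\mypara{First case}
If $x$ is weak, then $q\ge\lo$, and all waiting strong items beat $x$. Apply $\up_q$ to both gaps, which leaves $\lo$ and the head unchanged. If $q\ge\hi$, then $x$ joins the tail and the potential is unchanged. Otherwise $\hi$ drops by one, remaining at least $\lo$, and the tail gains two items. The potential does not increase.

\mypara{Second case}
If $x$ is strong, then $q\le\hi$, and no waiting weak item beats $x$. Apply $\down_q$ to both gaps, which raises $\hi$ by one and leaves the tail unchanged. If $q\le\lo$, then $x$ joins the head and the potential is unchanged. Otherwise $\lo$ rises by two, remaining at most the new $\hi$. The head gains two items and $\hi-\lo$ drops by one, so the potential does not increase.

\mypara{Third case}
If $x\in Z$, apply $\up_q$ to $\lo$ and $\down_q$ to $\hi$. Then $\hi-\lo$ grows by $1+\mathbf 1[\lo>q]+\mathbf 1[\hi<q]\le2$. No item other than $x$ enters the head or the tail. The potential grows by at most $4$.

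\smallskip
At the end the potential is at most $4|Z|$. Hence $|B\sd\lambda[\lo]|\le e+(\hi-\lo)+|Z|\le5|Z|$, and~\eqref{eq:resize} completes the proof.
\end{proof}

\begin{theorem}\label{thm:upper}
On a hierarchy with Strahler number $s$, the output $\sigma$ of HBA satisfies
\[
|B\sd\sigma[\ell]|\le10\,s\,\kappa(B)
\]
for every limit $\ell$ and every budget $B$ of size $\ell$.
\end{theorem}

\begin{proof}
We prove the claim for every section $X$, with its own Strahler number $s$ and with $\kappa_X$, by induction. It is trivial for a leaf. Otherwise, follow heavy children from $X$ down to a leaf $Y_0$, and let $Y_1,\dots,Y_r$ be the light children of the sections on this path. The sets $Y_0,\dots,Y_r$ partition $X$, and each has Strahler number at most $s-1$.

We claim that each $Y_j$ occupies the same positions in $\sigma_X$ as in $\lambda_X$. This is clear for the light children of $X$. The heavy child $H$ arrives first and Insertion never reorders, so $\lambda_X$ restricted to $H$ is $\lambda_H$. Refilling therefore replaces the $k$th item of $\lambda_H$ by the $k$th item of $\sigma_H$. By induction along the path, these two items lie in the same $Y_j$.

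Let $B_j=B\cap Y_j$ and $t_j=|\lambda_X[\ell]\cap Y_j|$. By the claim, $\sigma_X[\ell]\cap Y_j=\sigma_{Y_j}[t_j]$. The induction hypothesis gives
\[
|B_j\sd\sigma_{Y_j}[t_j]|\le10(s-1)\,\kappa_{Y_j}(B_j)+\bigl|t_j-|B_j|\bigr| .
\]
Now sum over $j$. Swaps in different $Y_j$ are disjoint, so $\sum_j\kappa_{Y_j}(B_j)\le\kappa_X(B)$. The remaining terms sum to at most $|B\sd\lambda_X[\ell]|$, which is at most $10\kappa_X(B)$ by Lemma~\ref{lem:insertion}.
\end{proof}

\begin{corollary}\label{cor:upper}
HBA is Condorcet-consistent. At every limit, its budget minimizes dissent within a factor $1+10s$ and distance within a factor $1+20s$. Its ranking minimizes the Kemeny score within a factor $1+40s$.
\end{corollary}

\begin{proof}
If $\kappa(B)=0$ then $\sigma[\ell]=B$. The two bounds on budgets follow from Theorem~\ref{thm:upper}, Lemma~\ref{lem:dissent}, and the triangle inequality. For any ranking $\pi$, applying~\eqref{eq:DG} twice gives
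\[
K(\sigma,\pi)\le\sum_\ell|\sigma[\ell]\sd\pi[\ell]|\le20s\sum_\ell\dist(\pi[\ell])\le40s\Kem(\pi).
\]
Finally, $\Kem(\sigma)\le\Kem(\pi)+K(\sigma,\pi)$.
\end{proof}

\begin{corollary}[Online rank aggregation]
Suppose that candidates arrive in any order, and each voter inserts each new candidate into her ranking. A deterministic polynomial-time algorithm maintains a $41$-approximate Kemeny ranking at all times, and never changes the relative order of two candidates.
\end{corollary}

\begin{proof}
Run the Insertion procedure, computing the marker of a candidate upon its arrival by replaying the earlier insertions. Lemma~\ref{lem:insertion} gives the calculation above with $s=1$.
\end{proof}

\section{Hierarchy Has a Price}

We now show that every hierarchical rule loses a factor $\Omega(\sqrt s)$. We give the items hidden \emph{layers}, which the voters respect up to an error of one layer, with rare exceptions. When two sections merge, the same votes can be consistent with two alignments of their layers, and the rule cannot serve both. Its errors add up in squares, while the voters stay close to the layers.

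Throughout this section, fix a hierarchy whose Strahler number $s$ exceeds a large absolute constant, a number $\varepsilon\in(0,1)$, and a hierarchical rule for $n\ge Cs^3/\varepsilon^2$ voters, where $C$ is a large absolute constant. Put $\delta=\varepsilon/s$.

A minimal section of Strahler number at least $r\ge1$ has two children of number $r-1$. Applying this recursively, we find $M=2^s$ \emph{core} items and a complete binary tree over them, each node of which is the set of core items in some section. In all our profiles, the other items are at the bottom of every vote, in a fixed order. Then the order $\sigma_X$ that the rule gives to a node $X$ of the binary tree depends only on the votes on $X$.

Let $\Lambda$ be the power of two with $\sqrt s\le\Lambda<2\sqrt s$. A node with $\Lambda2^j$ items is at \emph{stage} $j$. The root is at stage $h=s-\log_2\Lambda\ge s/2$.

\subsection{Layered Profiles}

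\begin{definition}[Configuration, phase]
A \emph{configuration} on a node $X$ consists of a profile on $X$, a \emph{layering} $\tau:X\to\mathbb Z$, and a set $E_i\subseteq X$ of \emph{exceptions} for each voter. Its \emph{defect} is $\sum_i|E_i|/(n|X|)$. It has \emph{phase} $a\in\{0,1\}^n$ if each voter $i$ ranks the items of $X\setminus E_i$ in nondecreasing order of the \emph{key} $\lfloor(\tau(x)+a_i)/2\rfloor$.
\end{definition}

Thus each voter sees the layers in consecutive pairs, and her phase says which pairing she uses. Below, expectations are over a uniformly random item of $X$ and an independent $U$, uniform in $[0,1)$.

\begin{definition}[Fit, signature, potential]
The \emph{fit} of a configuration is the Euclidean projection $\rho$ of $\tau$ onto the convex cone of real functions that are nondecreasing along $\sigma_X$. Its \emph{error} is $\Phi=\E(\tau-\rho)^2$. For $f:X\to\mathbb R$, the \emph{signature} $\nu(f)$ is the law of $(U,\lfloor2f+U\rfloor)$, and $\Ent(f)$ is the conditional entropy $H(\lfloor2f+U\rfloor\mid U)$. The \emph{potential} of the configuration is $\Psi=1000\,\Phi+\Ent(\rho)$.
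\end{definition}

Adding an integer to $\tau$ adds it to $\rho$ and preserves $\Phi$ and $\Ent(\rho)$. Adding an even integer also preserves the phase. The entropy term handles merges in which the fits of the two halves take different values, so that no conflict between them can be forced.

\begin{definition}[Good configuration]
A configuration at stage $j$ is \emph{good} if:
\begin{enumerate}
\item[(G1)] each layer has at most $2^j$ items, and the defect is at most $j\delta$;
\item[(G2)] the mean $\mu=\E\tau$ lies in $[-1,1]$, and $\E e^{t(\tau-\mu)}\le e^{t^2(\Lambda^2+9j)/8}$ for all real $t$;
\item[(G3)] $\Psi\ge j/16$.
\end{enumerate}
\end{definition}

Since $\Lambda^2+9j\le13s$, condition (G2) gives, for $u\ge0$ and either sign,
\begin{equation}\label{eq:tail}
\Pr[\pm(\tau-\mu)\ge u]\le e^{-2u^2/(13s)} .
\end{equation}
Each item has probability at least $2^{-s}$, so $|\tau|\le3s$. Clipping a function preserves monotonicity, so $|\rho|\le3s$ as well. Hence $0\le\Ent(\rho)\le\ln(12s+1)$.

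\begin{lemma}[Few signatures]\label{lem:classes}
The good configurations on a node can be partitioned into $2^{O(s)}$ classes, such that any two fits in one class satisfy $\TV(\nu(\rho),\nu(\rho'))\le1/4$.
\end{lemma}

\begin{proof}
Round the values of $\rho$ down to multiples of $1/32$. This changes the signature by at most $1/16$ in total variation, and leaves at most $k=192s+1$ possible values. Round the probability of each value down to a multiple of $1/(4k)$, and classify by the resulting vector. There are at most $\binom{5k}{k}\le2^{5k}$ classes. Within a class, the laws of the rounded fits, and hence their signatures, are within $1/8$ of each other. The total is $1/16+1/8+1/16$.
\end{proof}

\begin{lemma}[Merging]\label{lem:merge}
Let $X$ have children $L$ and $R$. Consider a configuration on $X$, with fit $\rho$ and potential $\Psi$. Let its restrictions to $L$ and $R$ have fits $\rho_L,\rho_R$ and potentials $\Psi_L,\Psi_R$. Let $f$ equal $\rho_L$ on $L$ and $\rho_R$ on $R$, and let $g=\E(\rho-f)^2$. Then
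\[
\Psi\ge\frac{\Psi_L+\Psi_R}2+200\,g+\frac12\TV(\nu(\rho_L),\nu(\rho_R))^2-\frac1{16}.
\]
\end{lemma}

\begin{proof}
The rule is hierarchical, so $\rho$ restricted to $L$ is nondecreasing along $\sigma_L$. As $\rho_L$ is a projection onto a convex set, on $L$ we have $\|\tau-\rho\|^2\ge\|\tau-\rho_L\|^2+\|\rho_L-\rho\|^2$. The same holds on $R$, and $|L|=|R|$. Thus
\[
\Phi\ge\tfrac12(\Phi_L+\Phi_R)+g .
\]
Next, $\Ent(f)-\frac12(\Ent(\rho_L)+\Ent(\rho_R))$ is the mutual information between $(U,\lfloor2f+U\rfloor)$ and the half in which the random item lies. By Pinsker's inequality it is at least $\frac12\TV(\nu(\rho_L),\nu(\rho_R))^2$.

Finally, let $D=\lfloor2f+U\rfloor-\lfloor2\rho+U\rfloor$. Then $\Ent(f)\le\Ent(\rho)+H(D)$ and $\E|D|=2\E|f-\rho|\le2\sqrt g$. Gibbs' inequality, applied with the law proportional to $e^{-5|z|}$ on $\mathbb Z$, gives
\[
H(D)\le5\,\E|D|+\ln\sum_{z\in\mathbb Z}e^{-5|z|}\le10\sqrt g+\frac1{32}\le800\,g+\frac1{16}.
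\]
The three estimates together give the claim.
\end{proof}

\subsection{Every Hierarchical Rule Drifts}

\begin{lemma}[The potential grows]\label{lem:grow}
For every node at stage $j\le h$, at least a fraction $1-j/(2s)$ of the vectors $a\in\{0,1\}^n$ are phases of good configurations on that node.
\end{lemma}

\begin{proof}
At stage $0$, let $\tau$ take $\Lambda$ consecutive integer values with mean in $[-1,1]$, and let all voters rank by $\tau$, with no exceptions. This configuration has every phase, and it is good by Hoeffding's lemma.

Now let $X$ have children $L$ and $R$ at stage $j$. At least half of all vectors are phases of good configurations on $R$; fix one configuration for each. By Lemma~\ref{lem:classes}, there is a set $A$ of these vectors, of density $2^{-O(s)}$, whose configurations lie in one class. Since $\delta^2n\ge Cs$, concentration shows that all but a fraction $1/(4s)$ of the vectors are within distance $\delta n$ of $A$.

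Write $\bar a$ for the complement of $a$. For at least a fraction $1-(j+1)/(2s)$ of the vectors $a$, there is a good configuration on $L$ of phase $a$, and there are $a',a''\in A$ within distance $\delta n$ of $a$ and $\bar a$, respectively. Fix such an $a$, and let $\tau_L$ and $\rho_L$ be the layering and fit on $L$.

In the configuration of $a'$, set $E_i=R$ whenever $a'_i\ne a_i$. In that of $a''$, set $E_i=R$ whenever $a''_i\ne\bar a_i$. This changes neither votes nor layers. We obtain two configurations on $R$, with phases $a$ and $\bar a$ and defects at most $(j+1)\delta$. Let $\tau',\tau''$ be their layerings and $\rho',\rho''$ their fits, so that $\TV(\nu(\rho'),\nu(\rho''))\le1/4$.

We will use the following way to merge a vote on $L$ with a vote on $R$, when both are sorted by key outside the exceptions. Merge the non-exceptions by key, putting $L$ first among equal keys. Each exception stays right after its predecessor in its own vote, or goes to the top if it has none. The result extends both votes.

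\mypara{First case}
Suppose $\TV(\nu(\rho_L),\nu(\rho'))\ge1/2$. Merge the configuration on $L$ with the first configuration on $R$, using the layering $(\tau_L,\tau')$. The result has phase $a$. By Lemma~\ref{lem:merge}, its potential is at least $j/16+1/8-1/16=(j+1)/16$.

\mypara{Second case}
Otherwise $\TV(\nu(\rho_L),\nu(\rho''))\le3/4$. Use the second configuration on $R$, and consider the two layerings $\tau^\pm=(\tau_L,\tau''\pm1)$. We have
\[
\lfloor(\tau''-1+a_i)/2\rfloor=\lfloor(\tau''+\bar a_i)/2\rfloor+a_i-1 ,
\]
so, outside the exceptions, the votes on $R$ are sorted by the keys of $\tau^-$ in phase $a$. Merge by these keys. Each voter now ranks her non-exceptions in blocks $\dots,L_z,R_z,L_{z+1},R_{z+1},\dots$, indexed by key. Passing to $\tau^+$ raises the key of $R_z$ to $z+1$, and the sequence is still sorted. Thus \emph{the same profile} has phase $a$ under both layerings, and the rule gives the same ranking $\sigma_X$ for both.

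Let $\rho^\pm$ be the two fits, let $f^\pm=(\rho_L,\rho''\pm1)$, and let $g^\pm=\E(\rho^\pm-f^\pm)^2$. For some value $u$ of $U$, the laws of $\lfloor2\rho_L+u\rfloor$ and $\lfloor2\rho''+u\rfloor$ are within $3/4$ in total variation. So there are at least $|L|/4$ disjoint pairs $(x,y)\in L\times R$ with $|\rho_L(x)-\rho''(y)|<1/2$. For each such pair:
\begin{itemize}
\item if $\sigma_X$ ranks $x$ above $y$, then $\rho^-(x)\le\rho^-(y)$, while $f^-(x)>f^-(y)+1/2$;
\item if $\sigma_X$ ranks $y$ above $x$, then $\rho^+(y)\le\rho^+(x)$, while $f^+(y)>f^+(x)+1/2$.
\end{itemize}
Either way the pair contributes at least $2(1/4)^2=1/8$ to $2|L|(g^++g^-)$. Hence $g^++g^-\ge1/64$. Choose the sign with $g^\pm\ge1/128$. By Lemma~\ref{lem:merge}, the potential is at least $j/16+200/128-1/16\ge(j+1)/16$.

\smallskip
In both cases (G1) and (G3) hold at stage $j+1$. The means of the layering on $L$ and on $R$ differ by at most $3$. So the bound on the centered exponential moment grows by a factor of at most $\cosh(3t/2)\le e^{9t^2/8}$. Adding an even integer to the layering brings its mean into $[-1,1]$, which gives (G2).
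\end{proof}

\begin{theorem}\label{thm:lower}
There are absolute constants $\gamma,C,s_0>0$ with the following property. Let $T$ have Strahler number $s\ge s_0$, let $M=2^s$, let $\varepsilon\in(0,1)$, and let $n\ge Cs^3/\varepsilon^2$. For every deterministic hierarchical rule there are a profile, a ranking $\pi$, and disjoint sets $G$ and $W$ of equal size at least $\gamma M$, such that:
\begin{enumerate}
\item the rule ranks all of $G$ above all of $W$;
\item $\pi$ ranks all of $W$ above all of $G$, and so do all but at most $\varepsilon Mn$ voters;
\item $\dist(\pi[\ell])\le(4/\sqrt s+2\varepsilon)M$ for all $\ell$, and $\dist(\pi[\ell])=0$ for $\ell\ge M$.
\end{enumerate}
\end{theorem}

\begin{proof}
Below, $c_1,c_2,c_3$ are positive absolute constants. By Lemma~\ref{lem:grow}, there is a good configuration of some phase on the set of all core items. By (G3), its error satisfies
\[
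\Phi\ge\frac{h/16-\ln(12s+1)}{1000}\ge c_1s .
\]
Let $\tau^*$ assign the $k$th smallest value of $\tau$, counting multiplicity, to the $k$th core item in the rule's ranking. It is nondecreasing along that ranking, so $\E(\tau-\tau^*)^2\ge c_1s$. It has the same law as $\tau$, so~\eqref{eq:tail} gives $\E(\tau-\tau^*)^4=O(s^2)$. Put $w=\sqrt{c_1s/2}$. By the Paley--Zygmund inequality, at least $2c_2M$ items have $|\tau-\tau^*|\ge w$. By~\eqref{eq:tail}, at least $c_2M$ of them also have $|\tau|,|\tau^*|\le c_3\sqrt s$.

For each such item, some multiple of $\lfloor w/2\rfloor$ lies between $\tau$ and $\tau^*$, at distance at least $2$ from both. Only $O(1)$ such multiples lie in $[-c_3\sqrt s,c_3\sqrt s]$. So for some integer $\theta$, either at least $\gamma M$ items have $\tau^*\le\theta$ and $\tau\ge\theta+2$, or at least $\gamma M$ items have $\tau^*\ge\theta$ and $\tau\le\theta-2$.

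In the former case call these items $G$. As $\tau$ and $\tau^*$ have the same law, there are as many items with $\tau\le\theta<\tau^*$ as with $\tau^*\le\theta<\tau$; let $W$ consist of $|G|$ items of the first kind. In the latter case call the items $W$, and choose $G$ likewise among the items with $\tau^*<\theta\le\tau$. In both cases $\tau^*$ is smaller on $G$ than on $W$, which proves the first claim.

Let $\pi$ list the core items by $\tau$, followed by the other items in their fixed order. Every layer of $G$ exceeds every layer of $W$ by at least $2$. Hence $\pi$, and every voter without exceptions, ranks $W$ above $G$. The defect is at most $h\delta\le\varepsilon$, so $\sum_i|E_i|\le\varepsilon Mn$. This proves the second claim.

For $\ell\ge M$, all ideal budgets equal $\pi[\ell]$. For $1\le\ell<M$ and a voter $i$, let $S$ be the set of core items whose key is at most that of the $\ell$th item of $\pi$. It differs from $\pi[\ell]$ by at most two layers, that is, by at most $2M/\Lambda$ items. Some prefix of $v_i$ agrees with $S$ outside $E_i$. By~\eqref{eq:resize}, $|\pi[\ell]\sd v_i[\ell]|\le4M/\Lambda+2|E_i|$. Averaging over the voters proves the third claim.
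\end{proof}

\begin{corollary}\label{cor:main}
If $s\ge s_0$ and $n\ge Cs^4$, then every deterministic hierarchical rule has approximation ratio $\Omega(\sqrt s)$ for each of distance, dissent, and the Kemeny score. Consequently, the price of every hierarchy is between $\Omega(\sqrt s)$ and $1+20s$, and a family of hierarchies has bounded price if and only if it has bounded Strahler number.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:lower} with $\varepsilon=1/\sqrt s$, and let $\sigma$ be the rule's output. Let $B=\pi[\ell]$ contain $W$ and avoid $G$. Then $\dist(B)\le6M/\sqrt s$ and $\kappa(B)\le12M/\sqrt s$. Every prefix of $\sigma$ contains $G$ or avoids $W$, so $|B\sd\sigma[\ell]|\ge\gamma M$. Therefore
\[
\dist(\sigma[\ell])\ge\gamma M-\dist(B),\qquad\kappa(\sigma[\ell])\ge\gamma M/2-\kappa(B).
\]
Also $\Kem(\pi)\le6M^2/\sqrt s$ by~\eqref{eq:DG}, while $\Kem(\sigma)\ge K(\sigma,\pi)-\Kem(\pi)\ge\gamma^2M^2-\Kem(\pi)$. The upper bound is Corollary~\ref{cor:upper}.
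\end{proof}

\begin{remark}
On a large complete binary hierarchy, $M=m$. Take $\varepsilon=\eta/m$ for any $\eta\in(0,1)$, and the limit at which the rule has just funded all of $G$. With enough voters, a fraction $1-\eta$ of them prefer, in the sense of~\cite{ST}, an amendment that replaces at least $\gamma m$ items. This happens although one budget is within $O(m/\sqrt{\log m})$ items of their ideal budgets on average.
\end{remark}

\section{Incorporating Costs and Partial Orders}

Let the votes be partial orders, and let the items have positive integer costs, at most $c_{\max}$. As before, $x$ beats $y$ if more than half of the voters rank $x$ above $y$. Following Lemma~\ref{lem:dissent}, let $\kappa^c(B)$ be the least total cost of a set $Z$ such that every item of $B\setminus Z$ beats every item outside $B\cup Z$. At a given limit, a rule funds the longest affordable prefix of its ranking. An affordable set is \emph{exhaustive} if no further item fits.

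\begin{theorem}
There is a hierarchical rule, computable in time polynomial in $n$ and the total cost, with the following guarantee at every limit. For every exhaustive $B$, the funded set $F$ satisfies
\[
\cost(B\sd F)\le40\,s\,\kappa^c(B)+c_{\max},
\]
and $F=B$ if $\kappa^c(B)=0$.
\end{theorem}

\begin{proof}
Replace each item $x$ by $\cost(x)$ units, which stay together in one leaf, in a fixed order. A unit beats another if its item does. Run HBA on the units, and then rank each item $x$ by the position of its \emph{middle} unit, number $\lceil\cost(x)/2\rceil$. This rule is hierarchical.

The proof of Theorem~\ref{thm:upper} uses only the asymmetry of beating. It applies to the set of units of $B$, since this set contains all or none of each leaf. Its dissent is at most $\kappa^c(B)$, so some prefix $Q$ of units differs from it by at most $10s\kappa^c(B)$ units. The items whose middle units are in $Q$ form a prefix $B'$ of the output. Each item of $B\sd B'$ contributes at least half of its units to the difference, so $\cost(B\sd B')\le20s\kappa^c(B)$.

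If all items are affordable together, then $B=F=\mathcal P$. Otherwise both $B$ and $F$ leave less than $c_{\max}$ unspent. As $B'$ and $F$ are nested, $\cost(B'\sd F)\le20s\kappa^c(B)+c_{\max}$, and the bound follows. If $\kappa^c(B)=0$, then $B$ is an exhaustive prefix, and so equals $F$.
\end{proof}

When the votes are rankings and every item is affordable by itself, this rule is Condorcet-consistent. Indeed, a Condorcet-winning budget $B$ is exhaustive, and a strict majority prefers it to $\{y\}$ for each $y\notin B$. Hence $\kappa^c(B)=0$.

\section{Discussion}

Letting each section set its own priorities is compatible with the Condorcet principle, on every organization chart. When no Condorcet winner exists it has a price, which the Strahler number determines up to a square. Several questions remain.

\mypara{The Exact Rate}
We have not determined whether the price grows like $\sqrt s$, like $s$, or in between. In our lower bound the shifts of different stages partly cancel, as in a random walk. An algorithm that enforces such cancellation on all profiles would improve on HBA. We have not optimized the constants, and the best ratio for online rank aggregation is also open.

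\mypara{Randomness}
A lottery that picks one voter for all sections gives expected ratio $2$ for distance and for the Kemeny score, so Theorem~\ref{thm:lower} does not extend to shared randomness. That lottery is not Condorcet-consistent, and it hands the entire budget to one person. It would be interesting to know what randomized Condorcet-consistent rules can achieve.

\mypara{The Previous Budget}
The guarantees of HBA survive if beating is extended to any asymmetric relation that is decided pair by pair. Pairs with no strict majority may therefore be resolved in favor of last year's budget, in the spirit of~\cite{ST}.

\mypara{Elicitation}
HBA compares items across sections and may consult all pairs. Reducing the number of comparisons would make it easier to use with large electorates.

\end{document}
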